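\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\MSE}{\mathrm{MSE}_{\mathsf{AMP}}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{Unrolled denoising networks learn Bayes AMP without a product prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unrolled network replaces the prior-dependent steps of an inference algorithm by trainable denoisers. Karan, Shah, Chen and Eldar proved that such networks learn to match Bayes approximate message passing (AMP) for compressed sensing when the signal has i.i.d.\ coordinates. When the coordinates are dependent, the network has to learn a high-dimensional score function, and general guarantees for that task are exponential in the dimension $d$.

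We replace independence by a bound on the posterior covariance of the signal under Gaussian noise. This allows all strongly log-concave priors, high-temperature Ising models with hidden variables, and bounded product priors in an unknown basis. For any such prior we prove that every posterior expectation is within $\ve$ of a polynomial of degree $O(\log^3(1/\ve))$, in every dimension. Hence stochastic gradient descent learns the optimal denoisers in time $(d/\ve)^{O(\log^3(1/\ve))}$, and for fixed depth and accuracy an unrolled network of polynomial size matches Bayes AMP in both compressed sensing and rank-one matrix estimation. It also follows that diffusion models learn the Gaussian smoothing of any such prior, in total variation, in quasipolynomial time. For statistical query algorithms, an exponent of order $\log(1/\ve)$ is necessary.
\end{abstract}

\tableofcontents

\section{Introduction}

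Bayesian methods for inverse problems are only as good as their prior, and the prior is usually known only through examples. \emph{Algorithm unrolling} \cite{GL10,BSR17} responds by turning the iterations of an inference algorithm into the layers of a network and learning from data the parts that depend on the prior.

Karan, Shah, Chen and Eldar \cite{KSCE24} showed that this can provably work. They unrolled approximate message passing (AMP) for compressed sensing, and proved that gradient descent recovers the performance of \emph{Bayes AMP}, the version of AMP that knows the prior. Their theorem is for product priors, where each layer learns a function of one variable. As they point out, one could also handle that case by estimating a one-dimensional density. The appeal of unrolling lies in signals with dependent coordinates. They left this case open, observing that it amounts to learning the score of a general high-dimensional distribution. They also left open rank-one matrix estimation. We therefore ask:
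\begin{center}
\emph{Can gradient descent efficiently learn to match Bayes AMP when the prior has\\ no product structure, no locality and no parametric form?}
\end{center}
Some assumption is needed, since score estimation is cryptographically hard in general \cite{Son24}. We show that it is enough for the posterior covariance of $x$, given $x$ plus Gaussian noise, to be bounded in operator norm (Assumption~\ref{asm}). This covariance is a rescaled Jacobian of the optimal denoiser. The assumption is thus a form, uniform over noise levels, of the Lipschitz condition under which AMP is analyzed for non-product priors \cite{BMN20}.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Fix a depth $L$ and an accuracy $\ve$. For every prior on $\R^d$ with bounded posterior covariance, an unrolled network of size $\mathrm{poly}(d)$, trained layer by layer with $\mathrm{poly}(d)$ steps of stochastic gradient descent, comes within $\ve$ of the per-coordinate error of $L$ steps of Bayes AMP. This holds for compressed sensing, and for rank-one matrix estimation with a prior of nonvanishing mean.
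\end{theorem}

\noindent\textbf{Posterior expectations have low degree.} The main work is an approximation theorem that does not involve AMP.

\begin{theorem}[Informal, see Theorem~\ref{thm:degree}]
Let $x$ have a prior with bounded posterior covariance, and let $Z\sim\N(0,I_d)$. For \emph{every} function $\varphi$ of unit variance, $\E[\varphi(x)\mid \sqrt s\,x+Z]$ is within $\ve$ in $L^2$ of a polynomial of degree $O(\log^3(1/\ve))$ in the observation. The degree does not depend on $d$.
\end{theorem}

For a Gaussian prior this follows from the Hermite expansion. A general prior has no explicit orthogonal polynomials, and we use a unique continuation argument in their place. Suppose a function is orthogonal to all polynomials of degree $D$. Then the part of it that can be predicted from an observation with signal-to-noise ratio $t$ has variance $O(t^{D+1})$ as $t\to0$, with a constant that may depend badly on $d$. A monotonicity formula carries the \emph{exponent} $D+1$, and not the constant, from $t=0$ to constant $t$. It loses only a dimension-free factor.

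\bigskip
\noindent\textbf{Further results.} Section~\ref{sec:further} contains two more consequences and a lower bound.
\begin{itemize}
\item For strongly log-concave priors, gradient descent attains the Bayes risk for \emph{every} sensing matrix of bounded norm.
\item For every prior in our class, a diffusion model learns the prior convolved with Gaussian noise of constant variance, in total variation and in quasipolynomial time.
\item Statistical query algorithms need $d^{\Omega(\log(1/\ve))}$ resources to learn the denoisers of this class, so an exponent that grows with $\log(1/\ve)$ is to be expected.
\end{itemize}

\subsection{Related work}

\paragraph{Unrolled AMP.} Learned AMP networks were introduced in \cite{BSR17}. Generic denoisers were used within AMP in \cite{MMB16} and trained on synthetic Gaussian noise in \cite{MMB17}; see also \cite{FTO26}. State evolution \cite{DMM09,BM11} was extended to non-separable Lipschitz denoisers in \cite{BMN20,MRB19}. These works do not show that a high-dimensional denoiser can be learned. Our linear layers are analyzed by Gaussian conditioning \cite{Bol14,BM11} and are related to the orthogonalized AMP of \cite{MW24}. For evidence that Bayes AMP is the right benchmark, see \cite{MW24,Li26,FJSW26}.

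\paragraph{Learning score functions.} Guarantees for diffusion models \cite{CCL23} and for their use in inverse problems \cite{XGP25,LXC26} usually assume that an accurate score is given. Nonparametric bounds for learning it need a number of samples exponential in the dimension \cite{OAS23,WWY24}. Efficient algorithms are known for Gaussian mixtures \cite{SCK23,CKS24,GKL24}. The closest of these to our work is \cite{GKL24}, which uses polynomials of polylogarithmic degree when the mixing measure lies in a few balls of bounded radius. Our priors may be spread over a radius of order $\sqrt d$. For graphical models, \cite{MW23} gives approximation and sample complexity bounds but does not analyze training. To our knowledge, no polynomial-time guarantee at fixed per-coordinate accuracy was known even for all strongly log-concave priors.

\paragraph{Polynomial approximation in high dimensions.} Bizeul and Klartag \cite{BK25} relate learning under log-concave measures to rates of polynomial approximation. Gaussian smoothing is used in \cite{CKKMS24} to approximate functions of low intrinsic dimension. Our assumption is a standard one in stochastic localization \cite{Eld13,CE22}. The differential inequality in Lemma~\ref{lem:frequency} adapts the monotonicity of Rayleigh quotients proved by Klartag and Putterman \cite{KP23} for log-concave measures, and is analogous to parabolic frequency monotonicity \cite{Poo96}. What we add is its combination with orthogonality to polynomials. Lemma~\ref{lem:derivatives} iterates a Poincar\'e inequality on Appell polynomials, a device also used in \cite{LL22}.

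\section{Preliminaries on Bayes AMP and the unrolled network}

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of tensors. The signal $x$ is drawn from a prior $p$ on $\R^d$, and $Z\sim\N(0,I_d)$ is independent of it. The optimal denoiser at signal-to-noise ratio $s\ge 0$ and its error are
\[
f_s^*(z)=\E[x\mid \sqrt s\,x+Z=z],\qquad \mmse(s)=\tfrac1d\,\E|x-f^*_s(\sqrt s\,x+Z)|^2 .
\]

\subsection{The two inference problems}

\paragraph{Compressed sensing.} We observe $A$ and $y=Ax+\varsigma$. Here $A\in\R^{m\times d}$ has i.i.d.\ $\N(0,1/m)$ entries, $m=\lfloor\delta d\rfloor$, and $\varsigma\sim\N(0,\sigma^2I_m)$ with $\sigma>0$. Set $\Phi(e)=1/(\sigma^2+e/\delta)$.

\paragraph{Rank-one matrix estimation.} We observe $Y=\frac\lambda d xx^\top+G$, where $G$ is a GOE matrix with variance $1/d$ off the diagonal and $2/d$ on it. (The convention of \cite{KSCE24} reduces to this one by adding noise to the diagonal.) Set $\Phi(e)=\lambda^2(\frac1d\E|x|^2-e)$.

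\paragraph{State evolution.} Bayes AMP starts from the prior mean. At step $\ell$ it forms a vector that behaves like $\sqrt{s_\ell}\,x+Z$ and applies $f^*_{s_\ell}$ to it. Its error is described by
\begin{equation}\label{eq:se}
s_0=0,\qquad s_{\ell+1}=\Phi(\mmse(s_\ell)),\qquad \MSE(L)=\mmse(s_L);
\end{equation}
see \cite{BM11,BMN20}. We use \eqref{eq:se} only as the benchmark. No proof below relies on a state evolution theorem.

\subsection{Architecture}\label{sec:arch}

\paragraph{Denoisers.} Layer $\ell\in\{0,\dots,L\}$ has a level $\wh s_\ell\ge0$ and outputs $\wh x_\ell=\wh f_\ell(z_\ell)$, where $z_\ell$ is defined in \eqref{eq:input} below. Each $\wh f_\ell$ has one hidden layer:
\begin{equation}\label{eq:net}
F_\Theta(z)=\Theta\,\mathsf h(z),\qquad \mathsf h(z)=M^{-1/2}\bigl(\relu(\ip{w_j,z}-c_j)\bigr)_{j\le M}.
\end{equation}
The parameters $w_j\sim\N(0,I_d)$ and $c_j\sim\mathrm{Unif}[-B,B]$ are independent and frozen, and the matrix $\Theta$ is trained.

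The learned denoisers need not be Lipschitz. We therefore replace the usual Onsager term, which differentiates the denoiser, by a Gram--Schmidt step. There are linear steps $j=0,\dots,L$. Step $j$ processes a vector $u_j$, where $u_j=\wh x_{j-1}$ for $j\ge1$. It returns a scalar $\gamma_j$ and a vector $o_j$ that should be thought of as $\gamma_jx$ plus fresh Gaussian noise.

Let $E_j=\mathrm{span}(u_0,\dots,u_j)$, with $E_{-1}=\{0\}$. Let $e_0,e_1,\dots$ be the Gram--Schmidt vectors of $u_0,u_1,\dots$. If $u_j\in E_{j-1}$, the step is \emph{empty}: $e_j=0$, $\gamma_j=0$, and $o_j$ is a fresh standard Gaussian vector. A small constant fraction $\kappa$ of the data is held out to compute scalar coefficients.

\paragraph{Linear step for compressed sensing.} Put $\bar x=(x,\sigma\sqrt m)\in\R^{d+1}$ and identify $u\in\R^d$ with $(u,0)$. The matrix $\bar A=[\sqrt m A,\ \varsigma/\sigma]$ has i.i.d.\ standard Gaussian entries, and $\bar A\bar x=\sqrt m\,y$. Take $u_0=\bar x$. Although $\bar x$ is unknown, every $\bar Au_j$ is known.

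Split the rows of $\bar A$ into blocks $\bar A_0,\dots,\bar A_L$ of $m'=\lfloor\kappa m/(L+1)\rfloor$ rows each, and a main block $\bar A_*$ with the remaining $m_*$ rows. Let $v_0,v_1,\dots$ be the Gram--Schmidt vectors of $\bar A_*u_0,\bar A_*u_1,\dots$. Let $\wh e_j$ be the result of orthonormalizing $u_j$ against $E_{j-1}$ in the inner product $\ip{\bar A_j\,\cdot,\bar A_j\,\cdot}/m'$. Its coefficients in terms of $u_0,\dots,u_j$ are computable. So are $\gamma_j\in\R$ and $q_j,o_j\in\R^d$ defined by
\[
\sqrt{m_*}\,\wh e_j=\gamma_j\bar x-q_j,\qquad o_j=q_j+(\text{first $d$ coordinates of }\bar A_*^\top v_j).
\]

\paragraph{Linear step for rank-one matrix estimation.} Take $u_0=0$. Draw an independent GOE matrix $G'$ and set $Y_1=\sqrt{1-\kappa}\,Y+\sqrt\kappa\,G'$ and $Y_2=\sqrt\kappa\,Y-\sqrt{1-\kappa}\,G'$. Given $x$, these are independent instances with strengths $\lambda_1=\lambda\sqrt{1-\kappa}$ and $\lambda_2=\lambda\sqrt\kappa$. Estimate the overlaps $\alpha_j=\ip{x,e_j}/\sqrt d$ by $\wh\alpha_1=(e_1^\top Y_2e_1/\lambda_2)_+^{1/2}$ and $\wh\alpha_j=e_j^\top Y_2e_1/(\lambda_2\wh\alpha_1)$, or by zero if $\wh\alpha_1=0$. With $P_E^\perp$ the projection onto $E^\perp$, set
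\[
\gamma_j=\lambda_1\wh\alpha_j,\qquad o_j=\sqrt d\,P^\perp_{E_j}Y_1e_j+\gamma_j\sqrt d\sum_{i=1}^j\wh\alpha_ie_i .
\]

\paragraph{Input to the denoiser.} If $\wh s_\ell=0$, then $z_\ell$ is a fresh standard Gaussian vector. Otherwise let $s=\wh s_\ell/(1-\kappa)$. For $j=0,\dots,\ell$ in turn, let $\omega_j$ be the largest number in $[0,1]$ with $\sum_{i\le j}\omega_i^2\gamma_i^2\le s$. Using standard Gaussian vectors $g',g_0',\dots,g'_\ell$ drawn afresh for this layer, set
\begin{equation}\label{eq:input}
z_\ell=\sqrt{\frac{1-\kappa}{s}}\sum_{j\le\ell}\omega_j\gamma_j\Bigl(\omega_jo_j+\sqrt{1-\omega_j^2}\,g_j'\Bigr)+\sqrt\kappa\,g' .
\end{equation}

\subsection{Training}\label{sec:training}

Training uses only independent samples from $p$. Fix a small slack $\theta>0$ and an upper bound $S$ on $\Phi$. Set $\wh s_0=0$, and for $\ell=0,\dots,L$ do the following.
\begin{enumerate}
\item Starting from $\Theta=0$, run $n$ steps of stochastic gradient descent (SGD) with step size $\eta$ on the loss $|F_\Theta(\sqrt{\wh s_\ell}\,x+Z)-x|^2$, with a fresh pair $(x,Z)$ at each step. Let $\wh f_\ell$ be the network given by the average iterate.
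\item Let $\wh{\mathrm{err}}$ be $1/d$ times the loss of $\wh f_\ell$ on one more sample. Set $\wh s_{\ell+1}=\Phi(\wh{\mathrm{err}})-2\theta$, clipped to $[0,S]$. In the rank-one case, use $|x|^2$ from this sample in place of $\E|x|^2$ in $\Phi$.
\end{enumerate}

\section{Provably learning Bayes AMP for dependent priors}

For $t\ge0$ and $r\in\R^d$, define the tilted measure
\[
p_{t,r}(dx)\propto \exp\bigl(\ip{r,x}-t|x|^2/2\bigr)\,p(dx),
\]
with mean $a_t(r)$ and covariance $\Sigma_t(r)=\nabla a_t(r)$. For $t>0$ it is the posterior of $x$ given $tx+\sqrt t Z=r$.

\begin{assumption}\label{asm}
The prior $p$ is \emph{$(\beta,S)$-regular}: it has a finite Laplace transform, $|\E x|^2\le\beta d$, and
\[
\Sigma_t(r)\preceq\beta I\qquad\text{for all } t\in[0,S+1]\text{ and } r\in\R^d .
\]
\end{assumption}

\noindent The following priors satisfy the covariance bound for every $S$.
\begin{itemize}
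\item Every $1/\beta$-strongly log-concave distribution, by the Brascamp--Lieb inequality. No smoothness is needed, so arbitrary convex constraints are allowed.
\item Every distribution that, in some unknown orthonormal basis, consists of independent blocks with supports of diameter at most $\sqrt\beta$.
\item Every distribution on $\{\pm1\}^d$ with covariance at most $\beta I$ under all external fields, and every marginal of one. This includes determinantal measures \cite{ES22}, and Ising models $p(x)\propto e^{\ip{x,Jx}/2+\ip{h,x}}$ with $0\preceq J\preceq(1-1/\beta)I$ \cite{EKZ22}.
\end{itemize}

\subsection{Proof preliminaries and theorem statements}

\paragraph{The observation process.} Let $R_t=tx+W_t$, where $W$ is an independent Brownian motion, and let $\nu_t$ be the law of $R_t$. The posterior of $x$ given $(R_u)_{u\le t}$ is $p_{t,R_t}$. By the innovations theorem \cite{LS01}, $R$ is a diffusion with drift $a_t(R_t)$ and unit noise. Its space-time generator is
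\[
\mathcal D=\partial_t+\ip{a_t,\nabla}+\tfrac12\Delta .
\]
Direct differentiation of the density gives
\begin{equation}\label{eq:tweedie}
\nabla\log\nu_t(r)=a_t(r)-r/t,\qquad -\nabla^2\log\nu_t(r)=I/t-\Sigma_t(r).
\end{equation}
For $0<t\le s$ define
\begin{align*}
(Q_{t,s}f)(r)&=\E[f(R_s)\mid R_t=r],\\
(K_{t,s}g)(r)&=\E[g(R_t)\mid R_s=r]=\E\, g\bigl(\tfrac ts r+\sqrt{t(1-t/s)}\,Z\bigr).
\end{align*}
These are mutually adjoint contractions between $L^2(\nu_s)$ and $L^2(\nu_t)$. They act entrywise on tensors. We write $\|\cdot\|$ for the $L^2$ norm at the time in question, and $\Poly_D$ for the polynomials of total degree at most $D$.

\paragraph{Regularity.} Call a function \emph{tame} if it is smooth and each of its derivatives grows at most polynomially. The log-Laplace transform of $p_{t,r}$ has Hessian at most $\beta I$. Hence $p_{t,r}$ is sub-Gaussian about its mean, and $|a_t(r)|\le|a_t(0)|+\beta|r|$. Differentiating
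\[
Q_{t,s}f(r)=\E_{x\sim p_{t,r}}\E_Z f\bigl(r+(s-t)x+\sqrt{s-t}\,Z\bigr)
\]
shows that for tame $f$, all space and time derivatives of $Q_{t,s}f$ grow polynomially, uniformly in $t$. The same holds for $a_t$, and $K_{t,s}$ also preserves tameness. Since $\nu_t$ has Gaussian tails, this justifies all uses of It\^o's formula and integration by parts below. In particular $\mathcal D\,Q_{t,s}f=0$.

\paragraph{Main results.} The first theorem is the approximation result, the second turns it into a guarantee for SGD, and the third concerns the whole network.

\begin{theorem}[Posterior expectations have low degree]\label{thm:degree}
Let $p$ be $(\beta,S)$-regular, $s\in(0,S]$ and $\varphi\in L^2(p)$. For every integer $k\ge1$ and every $D\ge1600(1+S)e^{\beta(S+1)}k^3$, there is $P\in\Poly_D$ with
\[
\bigl\|\E[\varphi(x)\mid R_s]-P(R_s)\bigr\|\le 2^{1-k}\sqrt{\Var\,\varphi(x)} .
\]
\end{theorem}

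\begin{theorem}[SGD learns posterior expectations]\label{thm:sgd}
Let $p$ be $(\beta,S)$-regular, $s\in[0,S]$ and $\ve\in(0,1/2)$. Let $\psi$ be any random vector jointly distributed with $x$, and let $z=\sqrt s\,x+Z$ with $Z$ independent of $(x,\psi)$. There are
\[
B,\ M,\ n,\ 1/\eta\ \le\ (d/\ve)^{C(\beta,S)\log^3(1/\ve)},
\]
depending only on $d,\ve,\beta,S$, with the following property. Run $n$ steps of SGD from $\Theta=0$ on $|F_\Theta(z)-\psi|^2$, and let $\wh f$ be given by the average iterate. With probability at least $1-\ve$ over the training,
\[
\E_z\bigl|\wh f(z)-\E[\psi\mid z]\bigr|^2\le\ve\,(\E|\psi|^4)^{1/2}.
\]
\end{theorem}

For $\psi=x$, sub-Gaussianity makes the right-hand side $O(\ve d)$.

\begin{theorem}[Learning Bayes AMP]\label{thm:main}
Fix $\beta>0$, $L\ge1$ and $\ve\in(0,1)$. For compressed sensing, fix $\sigma,\delta>0$ and let $S=1/\sigma^2$. For rank-one matrix estimation, fix $\lambda,\mu>0$, let $S=2\beta\lambda^2$, and assume $|\E x|^2\ge\mu d$. There are constants $C,d_0,\kappa,\theta$, depending only on the fixed quantities, such that the following holds for $d\ge d_0$.

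There is a choice of $B,M,n,1/\eta\le d^C$ such that, for every $(\beta,S)$-regular prior, the network of Section~\ref{sec:arch} trained as in Section~\ref{sec:training} satisfies
\[
\tfrac1d|\wh x_L-x|^2\le\MSE(L)+\ve
\]
with probability at least $1-\ve$ over the training, a fresh instance and the network's randomness.
\end{theorem}

If $|\E x|^2=o(d)$ in the rank-one problem, then $s_L\to0$ in \eqref{eq:se}, and the benchmark is attained by the zero estimator.

\subsection{Noise contracts functions orthogonal to polynomials}

The next lemma is the center of the proof.

\begin{lemma}\label{lem:frequency}
Suppose that $p$ has a finite Laplace transform and $\Sigma_t(r)\preceq\beta I$ for all $t\in[0,s]$ and all $r$. Let $0<t\le s$.
\begin{enumerate}
\item[(a)] If $f\in L^2(\nu_s)$ is orthogonal to $\Poly_D$, then $\|Q_{t,s}f\|^2\le(t/s)^{(D+1)e^{-\beta s}}\|f\|^2$.
\item[(b)] If $f$ is tame, then $\Var f(R_s)\le se^{\beta s}\|\nabla f\|^2$.
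\item[(c)] If $f$ is tame, then $\|f\|^2-\|Q_{t,s}f\|^2\le(s-t)e^{2\beta(s-t)}\|\nabla f\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be tame, $f_t=Q_{t,s}f$ and $H(t)=\|f_t\|^2$. Since $\mathcal Df_t=0$, we have $\mathcal D\nabla f_t=-\Sigma_t\nabla f_t$. It\^o's formula gives
\begin{equation}\label{eq:H}
H'=\|\nabla f_t\|^2,\qquad H''=\|\nabla^2f_t\|^2-2\,\E\ip{\Sigma_t\nabla f_t,\nabla f_t}.
\end{equation}
Thus $H''\ge-2\beta H'$, so $H'(u)\le e^{2\beta(s-u)}H'(s)$ for $u\le s$. Integrating proves (c).

For (a), it suffices to treat nonzero tame $f\perp\Poly_D$. Indeed, the projections of $C_c^\infty$ functions onto $\Poly_D^\perp$ are tame and dense in $\Poly_D^\perp$.

\emph{Step 1: the order of vanishing at $t=0$.} Constants in this step may depend on $d$, $p$, $s$ and $f$. Let $X=R_s/s$, and for $t<s$ let $\vartheta^2=t/(1-t/s)$. Up to a known scaling, $R_t$ equals $\vartheta X+Z$ with $Z$ independent of $X$. Put
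\[
\mathcal E(\zeta,X)=e^{\vartheta\ip{\zeta,X}-\vartheta^2|X|^2/2},\qquad U(\zeta)=\E[f(sX)\mathcal E(\zeta,X)],\qquad V(\zeta)=\E\,\mathcal E(\zeta,X).
\]
By Bayes' rule, $H(t)=\E_\zeta[U^2/V]$ for $\zeta\sim\N(0,I)$. The function $U$ is the Laplace transform of a nonzero signed measure, so $H(t)>0$. As $f_t$ has mean zero, it is not constant, and so $H'(t)>0$ as well.

Expand $\mathcal E$ in Hermite polynomials of $\zeta$. The $i$th term is a homogeneous polynomial of degree $i$ in $X$. By Gaussian hypercontractivity, its $L^4$ norm in $\zeta$ is at most $(\sqrt3\vartheta|X|)^i/\sqrt{i!}$. The terms with $i\le D$ contribute nothing to $U$. Since $X$ has Gaussian tails, $\E[|f(sX)||X|^i]\le C^i\sqrt{i!}$ for $i\ge1$. Therefore $(\E_\zeta U^4)^{1/4}=O(\vartheta^{D+1})$ as $\vartheta\to0$. Jensen's inequality gives $V\ge\exp(\vartheta\ip{\zeta,\E X}-\vartheta^2\E|X|^2/2)$, so $\E_\zeta V^{-2}=O(1)$. By Cauchy--Schwarz,
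\begin{equation}\label{eq:vanish}
H(t)=O(t^{D+1})\qquad\text{as }t\to0 .
\end{equation}

\emph{Step 2: monotonicity.} Let $\mathcal L_t=\Delta+\ip{\nabla\log\nu_t,\nabla}$. Integration by parts gives $H'=-\E[f_t\,\mathcal L_tf_t]$, and hence $\|\mathcal L_tf_t\|^2\ge(H')^2/H$. The integrated Bochner identity and \eqref{eq:tweedie} give
\[
\|\mathcal L_tf_t\|^2=\|\nabla^2f_t\|^2+H'/t-\E\ip{\Sigma_t\nabla f_t,\nabla f_t}.
\]
Substituting into \eqref{eq:H},
\[
H''=\|\mathcal L_tf_t\|^2-\frac{H'}t-\E\ip{\Sigma_t\nabla f_t,\nabla f_t}\ \ge\ \frac{(H')^2}{H}-\frac{H'}t-\beta H' .
\]
Define the frequency $N(t)=tH'(t)/H(t)$. The last inequality says that
\[
(\log N)'=\frac1t+\frac{H''}{H'}-\frac{H'}H\ge-\beta .
\]

\emph{Step 3: conclusion.} The function $e^{\beta t}N(t)$ is nondecreasing, so $N$ has a limit at $0$. If this limit were less than $D+1$, we would have $H(t)\ge ct^{D+1-c}$ near $0$ for some $c>0$, contradicting \eqref{eq:vanish}. Hence
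\[
N(u)\ge(D+1)e^{-\beta u}\qquad\text{for all }u\in(0,s].
\]
Integrating $(\log H)'(u)=N(u)/u$ over $[t,s]$ proves (a). Taking $D=0$ and $u=s$ proves (b).
\end{proof}

If $\Sigma_t\preceq\beta(t)I$, the same proof gives $N(u)\ge(D+1)\exp(-\int_0^u\beta(t)\,dt)$. For the standard Gaussian prior this reads $N(u)\ge(D+1)/(1+u)$, with equality for Hermite polynomials of degree $D+1$.

\subsection{Smoothness of posterior expectations}

From now on $p$ is $(\beta,S)$-regular and $b=e^{\beta/2}$.

\begin{lemma}\label{lem:derivatives}
Let $t\in[0,S]$, let $\varphi$ be measurable with polynomial growth, and let $F(r)=\E_{p_{t,r}}\varphi$. For all $i\ge1$ and all $r$,
\[
|\nabla^iF(r)|\le i!\,b^i\,(\Var_{p_{t,r}}\varphi)^{1/2}.
\]
In particular, $|\nabla^i\ip{a_t(r),v}|\le i!\,b^{i+1}|v|$ for every fixed $v\in\R^d$.
\end{lemma}

\begin{proof}
Let $X\sim p_{t,r}$ and $X'=X+Z$. The tilts of $p_{t,r}$ are the measures $p_{t+u,r+h}$. So Lemma~\ref{lem:frequency}(b) applies to the prior $p_{t,r}$ with $s=1$, and gives
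\begin{equation}\label{eq:poincare}
\Var\, g(X')\le b^2\,\E|\nabla g(X')|^2\qquad\text{for tame }g.
\end{equation}
Define the Appell tensors
\[
\mathcal A_i(y)=\nabla_h^i\,\frac{e^{\ip{h,y}}}{\E e^{\ip{h,X'}}}\bigg|_{h=0}.
\]
Then $\mathcal A_0=1$, and $\E\mathcal A_i(X')=0$ for $i\ge1$. If $\tau$ is a symmetric tensor of order $i$ with slices $\tau_1,\dots,\tau_d$, then $\partial_j\ip{\tau,\mathcal A_i}=i\ip{\tau_j,\mathcal A_{i-1}}$. By \eqref{eq:poincare} and induction,
\[
\E\ip{\tau,\mathcal A_i(X')}^2\le b^2i^2\sum_j\E\ip{\tau_j,\mathcal A_{i-1}(X')}^2\le b^{2i}(i!)^2|\tau|^2 .
\]
Since $Z$ is independent of $X$, we have $F(r+h)=\E[\varphi(X)e^{\ip{h,X'}}]/\E e^{\ip{h,X'}}$. Hence $\ip{\tau,\nabla^iF(r)}$ is the covariance of $\varphi(X)$ and $\ip{\tau,\mathcal A_i(X')}$. Cauchy--Schwarz with $\tau=\nabla^iF(r)$ proves the first claim. For the second, take $\varphi=\ip{\cdot,v}$ and use $\sqrt\beta\le b$.
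\end{proof}

\begin{lemma}\label{lem:concentration}
The function $\mmse$ is nonincreasing, at most $\beta$, and $\beta^2$-Lipschitz on $[0,S]$. For $s\in[0,S]$, both $|x-a_s(R_s)|^2$ and $|x|^2$ have variance at most $C(\beta,S)\,d$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:H} to the coordinates of $a_t$ gives $-\mmse'(s)=\E|\Sigma_s|^2/d\in[0,\beta^2]$. Also $\mmse(0)\le\beta$.

Let $\Xi=|x+Z-a_s(R_s)|^2$ with $Z$ fresh. By \eqref{eq:poincare}, $\Var(\Xi\mid R_s)\le4b^2(\beta+1)d$. Next, $\E[\Xi\mid R_s]=d+\mathrm{tr}\,\Sigma_s(R_s)$. By symmetry of third cumulants and Lemma~\ref{lem:derivatives},
\[
|\partial_v\,\mathrm{tr}\,\Sigma_s|=|\Delta\ip{a_s,v}|\le2b^3\sqrt d\,|v|.
\]
So Lemma~\ref{lem:frequency}(b) gives $\Var\,\E[\Xi\mid R_s]=O(d)$, and hence $\Var\,\Xi=O(d)$. The first variance bound follows because $\E[\Xi\mid x,R_s]=d+|x-a_s(R_s)|^2$. The second follows from the case $s=0$ and $\Var\ip{x,\E x}\le\beta^2d$.
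\end{proof}

\subsection{Bounding the degree of denoisers}

By duality, Lemma~\ref{lem:frequency}(a) says that functions of the form $K_{t,s}g$ are close to polynomials. It remains to approximate a posterior expectation by such a function. We do so by applying a smoothing operator repeatedly to its own residual, a classical way of raising the order of an approximation.

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Set
\[
w=2bk,\qquad h=\frac1{400(1+S)b^2k^2},\qquad t=(1-h)s.
\]
Write $Q=Q_{t,s}$, $K=K_{t,s}$ and $T=KQ$. The operator $T$ is self-adjoint on $L^2(\nu_s)$, satisfies $0\preceq T\preceq I$, and preserves tameness. For tame $f$ let
\[
[f]_j=\max_{0\le i\le j}w^{-i}\|\nabla^if\| .
\]
We claim that
\begin{equation}\label{eq:claim}
[f-Tf]_j\le\tfrac12[f]_{j+1}\qquad\text{for }0\le j<k .
\end{equation}

\emph{Step 1: derivatives almost commute with $Q$.} Let $f_u=Q_{u,s}f$. Differentiating $\mathcal Df_u=0$ a total of $j$ times gives $\mathcal D\nabla^jf_u=-\mathcal C_{j,u}$. By the Leibniz rule, $\mathcal C_{j,u}$ is the sum, over nonempty subsets $J$ of the $j$ index positions, of the tensors
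\[
\sum_{l=1}^d(\partial_Ja_{u,l})\,(\partial_{J^c}\partial_lf_u).
\]
Suppose $J$ has $i$ elements. Fix the point $r$ and the indices in $J^c$, and apply Lemma~\ref{lem:derivatives} with $v=\partial_{J^c}\nabla f_u(r)$. Summing squares over the indices in $J^c$ shows that this tensor has norm at most $i!\,b^{i+1}|\nabla^{j-i+1}f_u(r)|$. Hence
\[
\|\mathcal C_{j,u}\|\le\sum_{i=1}^j\binom ji i!\,b^{i+1}w^{j-i+1}[f_u]_j\le bw^{j+1}[f_u]_j\sum_{i\ge1}\Bigl(\frac{kb}w\Bigr)^i=bw^{j+1}[f_u]_j .
\]
It\^o's formula gives $\nabla^jf_u=Q_{u,s}\nabla^jf+\int_u^sQ_{u,u'}\mathcal C_{j,u'}\,du'$. Using this at every order up to $j$ yields $[f_u]_j\le[f]_j+bw\int_u^s[f_{u'}]_j\,du'$. By Gr\"onwall's inequality, $[f_u]_j\le e^{bw(s-u)}[f]_j$. Therefore
\begin{equation}\label{eq:commute}
w^{-j}\|\nabla^jQf-Q\nabla^jf\|\le(e^{bwhs}-1)[f]_j .
\end{equation}

\emph{Step 2: proof of \eqref{eq:claim}.} Since $(I-T)^2\preceq I-T$, Lemma~\ref{lem:frequency}(c) gives, for tame $g$,
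\[
\|(I-T)g\|^2\le\|g\|^2-\|Qg\|^2\le hs\,e^{2\beta hs}\|\nabla g\|^2 .
\]
The explicit formula for $K$ gives $\nabla^jK=(1-h)^jK\nabla^j$. Thus
\[
\nabla^j(f-Tf)=(I-T)\nabla^jf+\bigl(1-(1-h)^j\bigr)T\nabla^jf-(1-h)^jK(\nabla^jQf-Q\nabla^jf).
\]
Together with \eqref{eq:commute}, this gives
\[
w^{-j}\|\nabla^j(f-Tf)\|\le\bigl(w\sqrt{hs}\,e^{\beta hs}+kh+e^{bwhs}-1\bigr)[f]_{j+1}.
\]
By the choice of $h$, we have $w\sqrt{hs}\le\frac1{10}$, and each of $\beta hs$, $kh$ and $bwhs$ is at most $\frac1{200}$. The factor in parentheses is less than $\frac12$. The same bound applies at lower orders, which proves \eqref{eq:claim}.

\emph{Step 3: conclusion.} By density and scaling, we may assume that $\varphi$ is bounded, with mean $0$ and variance $1$. Then $f(r)=\E_{p_{s,r}}\varphi$ is tame and $\|f\|\le1$. Lemma~\ref{lem:derivatives} gives $\|\nabla^if\|\le i!\,b^i\le w^i$ for $1\le i\le k$. So $[f]_k\le1$, and $k$ applications of \eqref{eq:claim} give $\|(I-T)^kf\|\le2^{-k}$. On the other hand,
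\[
f-(I-T)^kf=Kg,\qquad g=Q\sum_{j<k}(I-T)^jf,\qquad\|g\|\le k .
\]
For every unit vector $\phi\in\Poly_D^\perp$, Lemma~\ref{lem:frequency}(a) gives
\[
\ip{Kg,\phi}=\ip{g,Q\phi}\le k\exp\bigl(-hDe^{-\beta S}/2\bigr)\le ke^{-2k}\le2^{-k}.
\]
So $Kg$ is within $2^{-k}$ of $\Poly_D$, and $f$ is within $2^{1-k}$ of $\Poly_D$.
\end{proof}

\subsection{Learning guarantee for a single denoiser}

Given the degree bound, this part is a standard random features argument \cite{RR08}. We include it to track the dependence on $d$.

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
The SGD iterates scale linearly with $\psi$, so assume $\E|\psi|^4=1$. Let $f^*(z)=\E[\psi\mid z]$. Apply Theorem~\ref{thm:degree} to each coordinate of $\E[\psi\mid x]$; for $s=0$ the function $f^*$ is constant. For some $D=O(\log^3(1/\ve))$, the coordinatewise projection $P$ of $f^*$ onto $\Poly_D$ satisfies
\[
\|P-f^*\|^2\le\ve^3/1800,\qquad\|P\|\le1 .
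\]
Call a quantity \emph{moderate} if it is at most $(d/\ve)^{O(D)}$, with a constant depending only on $\beta$ and $S$.

\emph{Coefficients.} By Markov's inequality, there is $x_0$ with $|x_0|^2\le6\beta d$ and $\E|P(\sqrt s\,x_0+Z)|^2\le3$. So the coefficients of $P(\sqrt s\,x_0+\cdot)$ in the orthonormal Hermite basis have norm at most $\sqrt3$. Expanding into monomials gives $P(z)=\sum_{\mathbf i}\pi_{\mathbf i}z^{\mathbf i}$ with $\sum_{\mathbf i}|\pi_{\mathbf i}|$ moderate.

\emph{Representation.} Let $w\sim\N(0,I_d)$. For a multi-index $\mathbf i$ of total degree $i$, Gaussian integration by parts gives $z^{\mathbf i}=\E[\mathrm{He}_{\mathbf i}(w)\ip{w,z}^i]/i!$. Fix a smooth function $\chi$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. The function $\chi_i(u)=u^i\chi(u/B)$ satisfies $\chi_i(u)=\int_{-B}^B\chi_i''(c)\relu(u-c)\,dc$. Define
\[
\rho(w,c)=2B\sum_{\mathbf i}\pi_{\mathbf i}\,\mathrm{He}_{\mathbf i}(w)\,\chi_i''(c)/i!,\qquad \widetilde P(z)=\E_{w,c}\bigl[\rho(w,c)\relu(\ip{w,z}-c)\bigr].
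\]
Then $\widetilde P$ is obtained from the formula for $P$ by replacing $\ip{w,z}^i$ with $\chi_i(\ip{w,z})$. By Cauchy--Schwarz, $\|\widetilde P-P\|^2$ is at most a moderate factor times $\Pr(|\ip{w,z}|>B/2)^{1/2}$. Take $B=C'(d/\ve)^2$ with $C'$ large. Since $w$ and $z$ are sub-Gaussian vectors with means of norm $O(\sqrt d)$, this probability is $e^{-\Omega(B)}$. Hence $\|\widetilde P-P\|^2\le\ve^3/1800$.

\emph{Finite width.} Let $\Theta^*$ have columns $M^{-1/2}\rho(w_j,c_j)$. Then $F_{\Theta^*}$ is an average of $M$ independent functions with mean $\widetilde P$ and moderate variance. For a moderate $M$, the error $\ve_*=\|F_{\Theta^*}-f^*\|^2$ therefore has expectation at most $\ve^3/200$ over the hidden layer. The quantities
\[
|\Theta^*|^2,\qquad 8\,\E_z|\mathsf h(z)|^4,\qquad 8\,\E_{z,\psi}\bigl[|F_{\Theta^*}(z)-\psi|^2|\mathsf h(z)|^2\bigr]
\]
have moderate expectations. With probability at least $1-\ve/2$, we thus have $\ve_*\le\ve^2/25$, and these three quantities are at most a fixed moderate number $\Gamma$. Condition on such a hidden layer.

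\emph{Optimization.} Take $\eta=(\Gamma n)^{-1/2}$. Let $r_i=\E|\Theta_i-\Theta^*|^2$ and $\ve_i=\E\|F_{\Theta_i}-f^*\|^2$. The stochastic gradient at $\Theta$ has second moment at most $\Gamma|\Theta-\Theta^*|^2+\Gamma$. Convexity of the loss gives
\[
r_{i+1}\le(1+1/n)\,r_i-2\eta(\ve_i-\ve_*)+\eta^2\Gamma .
\]
Divide by $(1+1/n)^{i+1}\in[1,e]$ and sum over $0\le i<n$. Since $\ve_i\ge0$ and $r_0\le\Gamma$,
\[
\frac1n\sum_{i<n}\ve_i\le e\Bigl(\ve_*+\frac{\Gamma}{2\eta n}+\frac{\eta\Gamma}2\Bigr)\le\frac{\ve^2}2
\]
for a moderate $n$. By convexity the same bound holds for the average iterate. Markov's inequality finishes the proof.
\end{proof}

\subsection{The inputs to the denoisers are nearly Gaussian}

A learned denoiser is accurate only on its training distribution. It is therefore not enough for $z_\ell$ to lie within $o(\sqrt d)$ of a Gaussian observation of $x$. We show that it lies within $O(1)$. In this subsection $L$, $\kappa$ and the model parameters are fixed and $d\to\infty$. The symbols $O_P$ and $o_P$ are uniform over regular priors, over the levels $\wh s_\ell$, and over \emph{all} measurable denoisers.

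\begin{lemma}\label{lem:linear}
There is a filtration $(\mathcal F_j)_{j\ge-1}$ such that $x$ is $\mathcal F_{-1}$-measurable, $\gamma_j$ is $\mathcal F_{j-1}$-measurable, and
\[
o_j=\gamma_jx+g_j+\xi_j,
\]
where $g_j\sim\N(0,I_d)$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Moreover, for $0\le j\le L$ and $1\le\ell\le L$,
\begin{equation}\label{eq:linear}
|\xi_j|=O_P(1),\qquad\sum_{i\le\ell}\gamma_i^2\ge(1-\kappa)\,\Phi\bigl(\tfrac1d|x-\wh x_{\ell-1}|^2\bigr)-o_P(1).
\end{equation}
In the rank-one case, \eqref{eq:linear} is asserted on the event $|x-\wh x_0|^2\le|x|^2-\mu d/2$.
\end{lemma}

\begin{proof}
Let $\mathcal F_j$ be generated by $x$, the held-out data, the products with the main matrix ($\bar A_*$ or $Y_1$) and its transpose in steps up to $j$, the vectors $g_0,\dots,g_j$ defined below, and the randomness of layers up to $j$. Then $e_j$ and $\gamma_j$ are $\mathcal F_{j-1}$-measurable. For an empty step take $g_j=o_j$ and $\xi_j=0$. Now consider a nonempty step.

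\emph{Compressed sensing.} We work in $\R^{d+1}$ and drop the last coordinate at the end. Let $V_j=\bar A_*E_j=\mathrm{span}(v_0,\dots,v_j)$. The past reveals $\bar A_*$ only through the adaptively chosen products $\bar A_*e_i$ and $\bar A_*^\top v_i$ with $i<j$. By induction, $P^\perp_{V_{j-1}}\bar A_*P^\perp_{E_{j-1}}$ is, given $\mathcal F_{j-1}$, a standard Gaussian matrix between these subspaces.

Its column in direction $e_j$ equals $n_jv_j$, where $n_j$ is a chi variable with $m_*-\dim V_{j-1}$ degrees of freedom. The columns in $E_j^\perp$ are independent of this one, and $\bar A_*^\top v_j$ is orthogonal to $E_{j-1}$. Hence
\[
\bar A_*^\top v_j=n_je_j+P^\perp_{E_j}g_j
\]
for a standard Gaussian vector $g_j$ independent of $\mathcal F_{j-1}$, whose component in $E_j$ we draw independently. This gives the decomposition of $o_j$, with
\[
\xi_j=(n_j-\sqrt{m_*})e_j+\sqrt{m_*}(e_j-\wh e_j)-P_{E_j}g_j .
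\]
The first and last terms are $O_P(1)$. The block $\bar A_j$ is independent of $e_0,\dots,e_j$. So the Gram matrix of the nonzero ones among them, in the inner product of that block, is $I+O_P(d^{-1/2})$. The coordinates of $\wh e_j$ in this basis are a smooth function of that matrix near $I$. Hence $|\wh e_j-e_j|=O_P(d^{-1/2})$ and $|\xi_j|=O_P(1)$.

Let $\iota(v)=v_{d+1}/(\sigma\sqrt m)$, which is the coefficient of $\bar x$ in $v\in E_\ell$. Then $\gamma_j=\sqrt{m_*}\,\iota(\wh e_j)=\sqrt{m_*}\,\iota(e_j)+o_P(1)$, and $|\sqrt{m_*}\,\iota(e_j)|\le1/\sigma$. The vector $\bar x-\wh x_{\ell-1}$ lies in $E_\ell$ and has $\iota=1$. By Cauchy--Schwarz,
\[
\sum_{j\le\ell}\iota(e_j)^2\ge\frac1{|\bar x-\wh x_{\ell-1}|^2}=\frac1{m\sigma^2+|x-\wh x_{\ell-1}|^2}.
\]
Multiplying by $m_*\ge(1-\kappa)m$ proves \eqref{eq:linear}.

\emph{Rank-one matrix estimation.} Let $G_1,G_2$ be the noise matrices of $Y_1,Y_2$. Given $\mathcal F_{j-1}$, the compression of $G_1$ to $E_{j-1}^\perp$ is again a GOE matrix with the same entry variances. So $\sqrt d\,P_{E_j}^\perp G_1e_j=P_{E_j}^\perp g_j$, with $g_j$ as before. The decomposition holds with
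\[
\xi_j=\lambda_1(\alpha_j-\wh\alpha_j)P^\perp_{E_j}x+\gamma_j\sqrt d\sum_{i=1}^j(\wh\alpha_i-\alpha_i)e_i-P_{E_j}g_j .
\]
The vector $e_j$ depends on $G_2$ only through the numbers $e_i^\top G_2e_1$ with $i<j$, and it is orthogonal to those $e_i$. So $e_j^\top G_2e_1$ is conditionally a centered Gaussian of variance at most $2/d$, and $e_j^\top Y_2e_1=\lambda_2\alpha_j\alpha_1+O_P(d^{-1/2})$. On the stated event $\alpha_1\ge\sqrt{\mu/2}$. Also $|\alpha_j|\le|x|/\sqrt d=O_P(1)$. Therefore $\wh\alpha_j-\alpha_j=O_P(d^{-1/2})$ and $|\xi_j|=O_P(1)$. Finally,
\[
\sum_{j\le\ell}\alpha_j^2=\tfrac1d|P_{E_\ell}x|^2\ge\tfrac1d\bigl(|x|^2-|x-\wh x_{\ell-1}|^2\bigr),
\]
and $|x|^2/d$ concentrates by Lemma~\ref{lem:concentration}.
\end{proof}

\subsection{Combining the layers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $[0,\infty)$, the function $\Phi$ is nonincreasing, $\Lambda$-Lipschitz and at most $S$, and $\Phi(\mmse(0))\ge c_0$. Here $\Lambda,c_0>0$ depend only on the fixed quantities. Choose $\theta\in(0,c_0/3)$ so that
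\[
3\theta\beta^2\sum_{j<L}(\Lambda\beta^2)^j\le\ve/2.
\]
Set $\kappa=\theta/(8S)$ and $\theta'=\min(\ve/2,\ \theta/(4\Lambda),\ \mu/4)$, omitting the last entry for compressed sensing. We apply Theorem~\ref{thm:sgd} with $\psi=x$ and a constant accuracy $\ve_0$, to be chosen last.

\emph{Training.} Except with probability $(L+1)\ve_0$, every denoiser satisfies $\|\wh f_\ell-f^*_{\wh s_\ell}\|^2=O(\ve_0d)$. Call a pair $(x,z)$ \emph{bad for layer $\ell$} if
\[
\bigl|\tfrac1d|x-\wh f_\ell(z)|^2-\mmse(\wh s_\ell)\bigr|>\theta' .
\]
By Lemma~\ref{lem:concentration} and Markov's inequality, for an accurate denoiser the ideal pair $(x,\sqrt{\wh s_\ell}\,x+Z)$ is bad with probability at most $\pi_0=O(\ve_0/\theta'^2)+o(1)$. The sample used to set $\wh s_{\ell+1}$ is an ideal pair. So, except with probability $O(L\pi_0)$,
\begin{equation}\label{eq:schedule}
\Phi(\mmse(\wh s_\ell))-3\theta\ \le\ \wh s_{\ell+1}\ \le\ \Phi(\mmse(\wh s_\ell))-\theta\qquad\text{for all }\ell<L .
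\end{equation}
Fix a training outcome with these properties. The map $\Phi\circ\mmse$ is $\Lambda\beta^2$-Lipschitz. Comparing \eqref{eq:schedule} with \eqref{eq:se}, the choice of $\theta$ gives $\mmse(\wh s_L)\le\MSE(L)+\ve/2$. It remains to show that $(x,z_L)$ is unlikely to be bad.

\emph{Each good layer supplies enough signal for the next.} The pair $(x,z_0)$ is ideal. In the rank-one case, if it is not bad, then the event required in Lemma~\ref{lem:linear} holds except with probability $o(1)$. This is because $\mmse(0)\le\frac1d\E|x|^2-\mu$.

By that lemma there is a constant $B_0$, \emph{independent of $\ve_0$}, with the following property for large $d$. Except with probability $\ve/4+\pi_0$, the pair $(x,z_0)$ is not bad, $\sum_j|\xi_j|^2\le B_0^2$, and the $o_P(1)$ terms in \eqref{eq:linear} are at most $\theta/4$. On this event, if $(x,z_{\ell-1})$ is not bad, then
\[
(1-\kappa)\sum_{j\le\ell}\gamma_j^2\ \ge\ \Phi(\mmse(\wh s_{\ell-1}))-\Lambda\theta'-2\kappa S-\theta/4\ \ge\ \wh s_\ell .
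\]
Writing $s=\wh s_\ell/(1-\kappa)$, we are then in the event
\[
\mathcal G_\ell=\Bigl\{\sum_{j\le\ell}\gamma_j^2\ge s,\quad\sum_{j\le\ell}|\xi_j|^2\le B_0^2\Bigr\}.
\]

\emph{Change of measure.} In \eqref{eq:input}, the coefficient $\omega_j\gamma_j$ is $\mathcal F_{j-1}$-measurable. The vector $g_j''=\omega_jg_j+(1-\omega_j^2)^{1/2}g_j'$ is standard Gaussian given $\mathcal F_{j-1}$ and $g'_0,\dots,g'_{j-1}$. With one more independent Gaussian vector $g''$, put
\[
\sqrt s\,Z'=\sum_{j\le\ell}\omega_j\gamma_jg''_j+\Bigl(s-\sum_{j\le\ell}\omega_j^2\gamma_j^2\Bigr)^{1/2}g'' .
\]
This is a martingale with conditionally Gaussian increments and deterministic total variance $sI$. Computing its characteristic function by successive conditioning shows that $Z'\sim\N(0,I_d)$, independently of $x$.

On $\mathcal G_\ell$ we have $\sum_j\omega_j^2\gamma_j^2=s$. By Cauchy--Schwarz, on this event
\[
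z_\ell=\underbrace{\sqrt{\wh s_\ell}\,x+\sqrt{1-\kappa}\,Z'+\sqrt\kappa\,g'}_{z_\ell^\circ}+\,\xi,\qquad|\xi|\le B_0 .
\]
The pair $(x,z_\ell^\circ)$ is ideal, and $g'$ is independent of $(x,Z',\xi,\mathcal G_\ell)$. Conditionally on the latter, $z_\ell$ and $z_\ell^\circ$ are Gaussian with covariance $\kappa I$, and their likelihood ratio has second moment at most $e^{B_0^2/\kappa}$. Cauchy--Schwarz and Jensen's inequality give
\[
\Pr\bigl(\mathcal G_\ell\text{ holds and }(x,z_\ell)\text{ is bad}\bigr)\le e^{B_0^2/(2\kappa)}\sqrt{\pi_0}.
\]

Summing over the first bad layer, the total failure probability is at most $\ve/4+O(Le^{B_0^2/(2\kappa)}\sqrt{\pi_0})$. This is less than $\ve$ if $\ve_0$ is a small enough constant and $d$ is large. Outside the failure event, $\frac1d|\wh x_L-x|^2\le\mmse(\wh s_L)+\theta'\le\MSE(L)+\ve$. Since $\ve_0$ is constant, the parameters in Theorem~\ref{thm:sgd} are polynomial in $d$.
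\end{proof}

\section{Further consequences and a lower bound}\label{sec:further}

\subsection{Arbitrary sensing matrices}

For strongly log-concave priors, the sensing matrix need not be random, and the benchmark can be the exact posterior mean.

\begin{corollary}
Let $p$ be centered and $1/\beta$-strongly log-concave. Let $A\in\R^{m\times d}$ be any fixed matrix with $m\le d$ and operator norm at most $1$, and let $y=Ax+\varsigma$ with $\varsigma\sim\N(0,\sigma^2I)$. Given samples $(x,y)$, and knowing neither $p$ nor $A$, SGD on the network \eqref{eq:net} finds $\wh f$ with
\[
\tfrac1d\,\E\bigl|\wh f(y/\sigma)-\E[x\mid y]\bigr|^2\le\ve
\]
in time $(d/\ve)^{C(\beta,\sigma)\log^3(1/\ve)}$, with probability at least $1-\ve$, for every $\ve\in(0,1/2)$.
\end{corollary}

\begin{proof}
Each measure proportional to $e^{\ip{r,Ax}-t|Ax|^2/2}p(dx)$ is $1/\beta$-strongly log-concave. So the law of $Ax$ is $(\beta,1/\sigma^2)$-regular. Apply Theorem~\ref{thm:sgd} to this law with $s=1/\sigma^2$ and $\psi=x$.
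\end{proof}

\subsection{Diffusion models}

Because the degree is polylogarithmic in $1/\ve$, we can afford a denoising error that is small in total, and not only per coordinate.

\begin{corollary}
Let $p$ be $(\beta,S)$-regular and $\ve\in(0,1/2)$. From samples of $p$, in time $(d/\ve)^{C(\beta,S)\log^3(d/\ve)}$, one can train a sampler whose law is within $\ve$ of $p*\N(0,I/S)$ in total variation, with probability at least $1-\ve$.
\end{corollary}

\begin{proof}
We use the usual Girsanov argument \cite{CCL23}. Let $J=\lceil3\beta Sd/\ve^2\rceil$ and $t_i=iS/J$. By Theorem~\ref{thm:sgd} and a union bound, we learn $\wh f_i$ with $\|\wh f_i-f^*_{t_i}\|^2\le\ve^2/S$ for all $1\le i<J$. Simulate the process $\wh R$ that starts at $0$, has unit noise, has drift $0$ on $[0,t_1)$, and has drift $\wh f_i(\wh R_{t_i}/\sqrt{t_i})$ on $[t_i,t_{i+1})$. Output $\wh R_S/S$.

By Girsanov's theorem, $2\,\mathrm{KL}(R\,\|\,\wh R)$ is the expected integral, along $R$, of the squared difference of the drifts. The first interval contributes at most $(S/J)\E|x|^2\le2\beta dS/J$. Since $a_t(R_t)$ is a martingale, the remaining intervals contribute at most
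\[
\frac SJ\sum_{i=1}^{J-1}\Bigl(d\,\bigl(\mmse(t_i)-\mmse(t_{i+1})\bigr)+\frac{\ve^2}S\Bigr)\le\frac{\beta dS}J+\ve^2 .
\]
So the divergence is at most $\ve^2$. Pinsker's inequality finishes the proof, because $R_S/S\sim p*\N(0,I/S)$.
\end{proof}

\subsection{The exponent must grow with the accuracy}

A statistical query algorithm \cite{Kea98} accesses $p$ by asking for expectations of $[-1,1]$-valued functions, which are answered up to an adversarial error $\tau$. The following bound adapts the standard argument for noisy parities. Let $q=\E\tanh(1+Z_1)\in(0,1)$.

\begin{proposition}
Fix $k\ge3$, and let $d\to\infty$ along multiples of $k$. Suppose an algorithm makes $n$ queries of tolerance $\tau$, with $n/\tau=o(d^{k/2-1})$, and outputs a denoiser for $s=1$. Then for some prior that is $(3,S)$-regular for every $S$, its expected per-coordinate error exceeds $\mmse(1)$ by at least $\frac14(1-q)^2q^{2k-2}-o(1)$.
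\end{proposition}

Thus excess error $\ve$ requires $n/\tau\ge d^{\Omega(\log(1/\ve))}$.

\begin{proof}
Let $\Pi$ be a uniformly random partition of the coordinates into $J=d/k$ blocks of size $k$. Let $p_\Pi$ have density $\prod_{I\in\Pi}(1+\frac12\prod_{i\in I}x_i)$ with respect to the uniform measure $\mathsf U$ on $\{\pm1\}^d$. It has mean zero. Under any tilt the blocks remain independent, and each has density at most $3$ with respect to a product measure. So its covariance is at most $3I$.

We first bound the optimal error. Let $z=x+Z$. The estimator $\tanh z_i$ of $x_i$ has error $1-q$. If $I$ is the block containing $i$, then
\[
\E\Bigl[(x_i-\tanh z_i)\prod_{j\in I\setminus\{i\}}\tanh z_j\Bigr]=\tfrac12(1-q)q^{k-1}.
\]
Adding the best multiple of this bounded product to the estimator gives $\mmse(1)\le1-q-\frac14(1-q)^2q^{2k-2}$.

Next, for an independent partition $\Pi'$, the Fourier expansion shows that $\ip{p_\Pi-1,p_{\Pi'}-1}_{\mathsf U}$ is nonnegative. Its expectation is
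\[
\sum_{j=1}^J4^{-j}\binom Jj^2\Big/\binom{kJ}{kj}\ \le\ \sum_{j=1}^J4^{-j}\binom Jj^{2-k}\ \le\ J^{2-k}
\]
for large $J$. Hence $\|\E_\Pi[\epsilon_\Pi(p_\Pi-1)]\|_{L^2(\mathsf U)}\le J^{1-k/2}$ for any signs $\epsilon_\Pi$. This has two consequences. Every query $\phi$ satisfies $\E_\Pi|\E_{p_\Pi}\phi-\E_{\mathsf U}\phi|\le J^{1-k/2}$, and the mixture $\E_\Pi p_\Pi$ is within $o(1)$ of $\mathsf U$ in total variation.

By the first, with probability $1-o(1)$ the oracle may answer every query as if the prior were $\mathsf U$. The output then does not depend on $\Pi$. We may clip it to $[-1,1]^d$, so its per-coordinate loss is bounded. By the second, its error averaged over $\Pi$ is at least the optimal error $1-q$ under $\mathsf U$, minus $o(1)$.
\end{proof}

\section{Outlook}

A bound on posterior covariances is known to give functional inequalities and fast mixing. We have shown that it also makes Bayesian inference learnable from samples, with no independence, locality or parametric structure. This gives learning guarantees for unrolled networks with non-product priors and for rank-one matrix estimation, two settings left open in \cite{KSCE24}.

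The result has limits. Assumption~\ref{asm} concerns all tilts and all large noise levels. It excludes mixtures of well-separated components, and for product priors it asks more at large noise than \cite{KSCE24} does. It would be valuable to require the bound only for typical observations. The degree in Theorem~\ref{thm:degree} is exponential in $\beta S$, and the right power of $\log(1/\ve)$ in the running time is open.

Our network also differs from that of \cite{KSCE24}. It uses Gram--Schmidt steps, held-out data and added noise in place of the Onsager term, and it trains only the output weights of each denoiser. We do not know whether the unmodified architecture has the same guarantee. For rank-one estimation with a centered prior, nontrivial recovery needs a spectral initialization or a depth that grows with $d$, and we treat neither. Finally, the role of the learned auxiliary matrices in the experiments of \cite{KSCE24} is not explained by our results.

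\end{document}
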